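\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cL{\mathcal{L}}
\def\m{\mathsf{m}}\def\ve{\varepsilon}
\def\la{\langle}\def\ra{\rangle}
\def\gap{\operatorname{gap}}\def\Var{\operatorname{Var}}\def\dv{\operatorname{div}}

\begin{document}
\title{The sharp spectral gap of discontinuous Hamilton Monte Carlo\\ for the grand canonical ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convergence rate of the transdimensional discontinuous Hamilton Monte Carlo (DHMC) of Li, Luo and Luo [arXiv:2505.10108], who proved that it satisfies detailed balance. For a general target, we bound its Dirichlet form above and below by that of a reversible jump sampler. We then treat the grand canonical ensemble in a periodic box of volume $V$, with a smooth repulsive potential of finite range. If a trajectory has bounded duration $T$ and attempts about $M$ insertions or deletions, then at every activity the spectral gap lies between $c\gamma\Lambda$ and $C\Lambda$. Here $\gamma$ is the gap of the Glauber dynamics and
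\[
\Lambda=\min\Big\{\frac{M^2}{V},\ \frac MV,\ \frac1V+\frac{T^2}{1+M/V}\Big\}.
\]
Whenever $\gamma$ is bounded below, the gap of DHMC is therefore uniform in the volume if and only if $T\asymp1$ and $M\asymp V$. For hard spheres, a conservation law keeps the gap $O(1/V)$ under every tuning.
\end{abstract}

\section{Introduction}

Equilibrium properties of an open fluid are averages over the grand canonical ensemble, and in practice they are estimated by Markov chain Monte Carlo. Since the particle number $N$ fluctuates, the chain has to move between spaces of different dimensions. The usual tool is reversible jump MCMC (RJMCMC) \cite{GM,Green}, in which a step inserts or deletes one particle. The variance of $N$ is at least of the order of the volume $V$, so such a chain needs at least of order $V$ steps to relax.

Hamiltonian Monte Carlo (HMC) \cite{Duane} replaces small random steps by long trajectories, and Nishimura, Dunson and Lu \cite{NDL} extended it to discrete variables by using a Laplace momentum. Li, Luo and Luo \cite{LLL} carried this construction over to targets of varying dimension. In their method a continuous indicator $n$ moves with speed $1/m_n$. Each time it meets an integer, an insertion or deletion is proposed, and the kinetic energy of $n$ pays the free energy barrier. Their main result \cite[Theorem 3.1]{LLL} is detailed balance for the ideal algorithm. Li, Liu and Luo \cite{LLiuL} have since proposed Langevin versions and verified their invariant measures. In both works the evidence for fast convergence is numerical. We know of no convergence rate for this algorithm, even in a fixed box.

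Rates are available for several related samplers. Geyer and M{\o}ller \cite{GM} treated the birth--death Metropolis chain. Qin \cite{Qin} bounded the gap of transdimensional kernels that dominate a multiple of a within-model kernel, a hypothesis poorly suited to trajectories that change model many times. Samplers with a persistent direction were studied in \cite{GD,GMa}, and randomized HMC in fixed dimension in \cite{LW,EL}. For the continuum Glauber dynamics, a gap uniform in the volume was proved in \cite{KL,BCDP,KKO}, and the range of admissible activities is the subject of the recent papers \cite{KVZ,Goebel}.

DHMC has a feature that these samplers lack. The kinetic energy of $n$ is drawn only once per trajectory, so it acts as a demon in the sense of Creutz \cite{Creutz}. All insertions and deletions of a trajectory share an energy budget of order one, while the energy of the gas fluctuates on the scale $\sqrt V$. It is thus not clear that many attempts per trajectory do better than one.

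In this paper we strengthen the detailed balance theorem to two-sided convergence estimates for the unmodified ideal algorithm. Theorem \ref{thm:general} compares DHMC with RJMCMC for a general target, and gives a necessary and sufficient condition for a spectral gap. Our main result is Theorem \ref{thm:main}. Let $T$ be the largest evolution time, assumed bounded, and put $M=T/m_n$. For smooth repulsive potentials of finite range, at every activity, we prove
\begin{equation}\label{eq:Lambda}
c\gamma\Lambda\le\gap\le C\Lambda,\qquad
\Lambda=\min\Big\{\frac{M^2}{V},\ \frac MV,\ \frac1V+\frac{T^2}{1+M/V}\Big\},
\end{equation}
where $\gamma$ is the Glauber gap. The bounds match whenever $\gamma$ is bounded below, in particular in the whole range of activities given by the criterion of \cite{KKO,Goebel}. There the choice $T\asymp1$, $m_n\asymp1/V$ gives a gap of order one, and no other scaling with bounded $T$ does. For hard spheres the demon is a real obstruction, and the gap is $O(1/V)$ for all $T$ and $m_n$.

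As in hypocoercivity arguments \cite{DMS,LW,EL}, we test the dynamics against the solution of an elliptic equation, whose regularity comes from a Bochner identity of the kind used in \cite{KL,BCDP,KKO}. Two further ingredients are needed. One is a bound on the current carried by $n$. The other writes a birth--death flow as the sum of a flow that leaves the law of the demon unchanged and a displacement of particles, which the Hamiltonian motion can perform.

Section \ref{sec:review} recalls the algorithm and Section \ref{sec:general} treats general targets. Section \ref{sec:gc} contains the main theorem, whose consequences and limits are discussed in Section \ref{sec:disc}. Three lemmas are proved in the appendices.

\section{A Brief Review of the Transdimensional DHMC}\label{sec:review}

We rescale energy and time so that the inverse temperature and the particle mass equal one, and write $\tau=m_n$. Let $\pi$ be a probability measure on a disjoint union of models indexed by $N=0,1,\dots$. Let $\nu$ be the law of $\zeta=(q,p)$, where $q\sim\pi$ and $p$ is standard Gaussian. We assume that the Hamiltonian flow $F_t$ within each model is measurable, is defined $\nu$-a.e.\ for all $t$, preserves $\nu$, and is reversed by $p\mapsto-p$.

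A birth kernel $b_+$ leads from model $N$ to model $N+1$, and a death kernel $b_-$ leads back. Both commute with $p\mapsto-p$. The free energy barrier is
\begin{equation}\label{eq:barrier}
\delta(\zeta,\zeta')=\log\frac{\nu(d\zeta)\,b_+(\zeta,d\zeta')}{\nu(d\zeta')\,b_-(\zeta',d\zeta)}\in[-\infty,\infty].
\end{equation}
When $b_+$ appends coordinates and $b_-$ removes them, this is $\delta\mathcal H^+$ in \cite[(3.9)]{LLL}.

Write the indicator as $n=N+s$ with $s\in[0,1]$. Describe its momentum by $\sigma=\operatorname{sign}p_n$ and $E=|p_n|/m_n$, and put $\omega=(\zeta,E)$. While $\zeta$ follows $F_t$, the indicator moves with velocity $\sigma/\tau$. When it reaches an integer, a \emph{collision} occurs.
\begin{enumerate}[(a)]
\item If $\sigma=+$, draw $\zeta'$ from $b_+(\zeta,\cdot)$. If $E\ge\delta$, move to $(\zeta',E-\delta)$. Otherwise flip $\sigma$.
\item If $\sigma=-$ and the state is $(\zeta',E')$, draw $\zeta$ from $b_-(\zeta',\cdot)$. If $E'\ge-\delta$, move to $(\zeta,E'+\delta)$. Otherwise, and always when $N=0$, flip $\sigma$.
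\end{enumerate}

Let $\rho=\nu\otimes e^{-E}dE$. If the two measures in \eqref{eq:barrier} have densities $\alpha,\alpha'$ with respect to their sum, then $E'=E-\delta$ means $\alpha e^{-E}=\alpha'e^{-E'}$. Either move is accepted exactly when $E,E'\ge0$. Hence, starting from $\rho$, the accepted births $\omega\to\omega'$ and the accepted deaths $\omega'\to\omega$ define the same subprobability measure $\m(d\omega,d\omega')$. Its marginals are $(1-R_+)\rho$ and $(1-R_-)\rho$, where $R_\pm$ are the rejection probabilities. In integrals against $\m$ we write $h$ for $h(\omega)$ and $h'$ for $h(\omega')$.

Collisions are $\tau$ apart, and they preserve $\rho\otimes\mathrm{Unif}\{\pm\}$. So the semigroup $\Gamma_t$ of the dynamics preserves $\bar\pi=\rho\otimes ds\otimes\mathrm{Unif}\{\pm\}$. It is strongly continuous on $L^2(\bar\pi)$, since a collision occurs before time $t\le\tau$ with probability $t/\tau$. Norms and inner products are those of $L^2(\bar\pi)$, also for functions of fewer variables.

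One iteration of DHMC resamples $(p,\sigma,E)$, runs the dynamics for a time uniform on $[\vartheta T,T]$, and keeps $(q,n)$. The ratio $\vartheta\in[0,1)$ is fixed, and
\[
M=T/\tau .
\]
Call the resulting kernel $P$. By \cite[Theorem 3.1]{LLL} it is self-adjoint on $L^2(\hat\pi)$, where $\hat\pi=\pi\otimes ds$. In the present notation the reason is that reversing time and negating $(p,\sigma)$ exchanges accepted births and deaths, which have the same law $\m$. We set
\[
\cE(f)=\la f,f-Pf\ra,\qquad \gap(P)=\inf_{\Var f>0}\frac{\cE(f)}{\Var f}.
\]

\section{Theoretical Properties of DHMC for General Targets}\label{sec:general}

In this section the constants in $\lesssim$ and $\asymp$ depend only on $\vartheta$.

\subsection{The resolvent and its boundary values}

For real $f\in L^2(\hat\pi)$ define
\[
g=\frac1T\int_0^\infty e^{-t/T}\Gamma_tf\,dt,\qquad r=\frac{g-f}{T},\qquad
\ve^2=\ve_T(f)^2=\la f,f-g\ra,\qquad \bar f=\int_0^1f\,ds.
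\]
We first compare laws of the evolution time through their Fourier transforms, a device that also appears in \cite{BR}.

\begin{lemma}\label{lem:time}
We have $\cE(f)\asymp\ve_T^2$ and $\min(1,M^2)\ve_\tau^2\le\ve_T^2\le\max(1,M^2)\ve_\tau^2$. The spectrum of $P$ lies in $[-1+c,1]$ for some $c=c(\vartheta)>0$.
\end{lemma}

\begin{proof}
The function $t\mapsto\la f,\Gamma_{|t|}f\ra$ is a continuous stationary autocorrelation, so it equals $\int\cos(\xi t)\,\mu(d\xi)$ for a finite measure $\mu\ge0$. Let $\varphi(x)$ be the mean of $\cos(xt)$ over $t\in[\vartheta,1]$. Then
\[
\la f,Pf\ra=\int\varphi(\xi T)\,d\mu,\qquad \ve_T^2=\int\frac{\xi^2T^2}{1+\xi^2T^2}\,d\mu .
\]
We have $|\varphi(x)|<1$ for $x\ne0$, $\varphi\to0$ at infinity, and $1-\varphi(x)\asymp x^2$ near zero. All three claims follow.
\end{proof}

Let $\Phi_th=h\circ F_t$. This is a unitary group on $L^2(\rho)$, with skew-adjoint generator $\cA$. Regard $g$ and $r$ as $L^2(\rho)$-valued functions $g^\sigma(s)$ and $r^\sigma(s)$. For $t$ up to the time of the first collision, the Markov property gives
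\[
g^\sigma(s)=\frac1T\int_0^te^{-t'/T}\Phi_{t'}f(s+\sigma t'/\tau)\,dt'+e^{-t/T}\Phi_tg^\sigma(s+\sigma t/\tau).
\]
Therefore $s\mapsto\Phi_{\sigma\tau s}g^\sigma(s)$ is absolutely continuous on $[0,1]$, and for $h\in\operatorname{Dom}\cA$,
\begin{equation}\label{eq:ode}
\frac{d}{ds}\Phi_{\sigma\tau s}g^\sigma=\sigma\tau\Phi_{\sigma\tau s}r^\sigma,\qquad
\frac{d}{ds}\la g^\sigma,h\ra=\sigma\tau\big(\la g^\sigma,\cA h\ra+\la r^\sigma,h\ra\big).
\end{equation}
Put $g_i^\sigma=g^\sigma(i)$ for $i=0,1$. The values of $g$ just before a collision are $g_1^+,g_0^-$, and those just after are $g_0^+,g_1^-$. By the Markov property, the value before is the conditional expectation of the value after. Define
\begin{gather*}
G_i=\tfrac12(g_i^++g_i^-),\qquad J_i=\tfrac12(g_i^+-g_i^-),\qquad j(\omega,\omega')=\tfrac12\big(g_0^+(\omega')-g_1^-(\omega)\big),\\
\cD=\frac12\int\big[(G_0'-G_1)^2+(J_0'-J_1)^2\big]d\m+\int(R_+J_1^2+R_-J_0^2)\,d\rho .
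\end{gather*}
We call $j$ the current and $\cD$ the dissipation.

\begin{lemma}\label{lem:id}
For $h\in\operatorname{Dom}\cA$,
\begin{gather}
\ve^2=\|f-g\|^2+M\cD,\qquad \int(j-J_1)^2d\m\le\cD,\label{eq:energy}\\
\tau\big(\la g,\cA h\ra+\la r,h\ra\big)=-\int j\,(h'-h)\,d\m,\label{eq:weak}\\
|\la G_1-G_0,h\ra|\le\frac{\ve}{M}\big(T\|\cA h\|+\|h\|\big).\label{eq:ends}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $\frac d{ds}\|g^\sigma\|^2=2\sigma\tau\la g^\sigma,r^\sigma\ra$. Hence
\[
-4\tau\la g,r\ra=\|g_0^+\|^2+\|g_1^-\|^2-\|g_1^+\|^2-\|g_0^-\|^2 .
\]
The right side is the sum of the mean conditional variances in the two kinds of collision, which is
\[
\sum_\sigma\int\big(g_0^\sigma(\omega')-g_1^\sigma(\omega)\big)^2d\m+4\int(R_+J_1^2+R_-J_0^2)\,d\rho=4\cD.
\]
Since $\ve^2=\|f-g\|^2-T\la g,r\ra$ and $j-J_1=\frac12(g_0^+(\omega')-g_1^+(\omega))$, we obtain \eqref{eq:energy}.

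The conditional expectation property also gives $\la J_1,h\ra=\int jh\,d\m$ and $\la J_0,h\ra=\int jh'\,d\m$. Integrating the second equation in \eqref{eq:ode} gives
\[
\la J_1-J_0,h\ra=\tau\big(\la g,\cA h\ra+\la r,h\ra\big),\qquad
\la G_1-G_0,h\ra=\tau\big(\la g,\sigma\cA h\ra+\la r,\sigma h\ra\big).
\]
The first identity yields \eqref{eq:weak}. The second yields \eqref{eq:ends}, because $\la f,\sigma\cA h\ra=0$ and $\|f-g\|\le\ve$.
\end{proof}

By the spectral theorem, for every $h\in L^2(\rho)$,
\begin{equation}\label{eq:three}
\sup_{|t|\le\tau}\|\Phi_th-h\|^2\asymp\int_0^1\|\Phi_{\tau s}h-h\|^2ds\asymp\int_0^1\!\!\int_0^1\|\Phi_{2\tau(s-s')}h-h\|^2ds\,ds' ,
\end{equation}
since each is comparable with the integral of $\min(1,\tau^2\xi^2)$ against the spectral measure of $h$.

\begin{lemma}\label{lem:trace}
If $M\ge1$, then $\|f-\bar f\|$, $\|G_i-\bar f\|$, $\|J_i\|$ and $\sup_{|t|\le\tau}\|\Phi_t\bar f-\bar f\|$ are all $\lesssim\ve$.
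\end{lemma}

\begin{proof}
Fix $\sigma$ and let $h=g_0^\sigma$. By \eqref{eq:ode}, $\|g^\sigma(s)-\Phi_{-\sigma\tau s}h\|\lesssim\ve/M$ for all $s$. Thus
\[
\int_0^1\|f(s)-\Phi_{-\sigma\tau s}h\|^2ds\lesssim\ve^2.
\]
As $f$ does not depend on $p$, the same bound holds with $\Phi_{\sigma\tau s}\check h$ in place of $\Phi_{-\sigma\tau s}h$, where $\check h(q,p,E)=h(q,-p,E)$. Hence $\int_0^1\|\Phi_{-2\sigma\tau s}h-\check h\|^2ds\lesssim\ve^2$. By the triangle inequality the last quantity in \eqref{eq:three} is $\lesssim\ve^2$, and so is the first. It follows that $\|f-h\|$, $\|\bar f-h\|$ and $\|g_1^\sigma-h\|$ are $\lesssim\ve$. This gives all the claims.
\end{proof}

\subsection{Comparison with RJMCMC}

For $F\in L^2(\pi)$ let
\[
\cE_{\rm RJ}(F)=\frac12\int(F'-F)^2d\m,\qquad \cE_{\rm HMC}(F)=\frac12\int_0^1\|\Phi_{\tau s}F-F\|^2ds.
\]
The first is the Dirichlet form of the reversible jump kernel $P_{\rm RJ}$, which draws fresh momenta and proposes from $b_+$ or $b_-$ with equal probability. The second is that of the within-model kernel $P_{\rm HMC}$, with evolution time uniform on $[0,\tau]$. Put $P_0=\frac12(P_{\rm RJ}+P_{\rm HMC})$ and
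\[
\cE_0(f)=\|f-\bar f\|^2+\cE_{\rm RJ}(\bar f)+\cE_{\rm HMC}(\bar f).
\]

\begin{theorem}\label{thm:general}
For every target as in Section \ref{sec:review}, all $T,\tau>0$ and all $f\in L^2(\hat\pi)$,
\[
\min(1,M^2)\,\cE_0(f)\lesssim\cE(f)\lesssim\max(1,M^2)\,\cE_0(f).
\]
The same inequalities hold between $\gap(P_0)$ and $\gap(P)$. In particular, DHMC has a spectral gap if and only if $P_0$ has one. Moreover, for some $c=c(\vartheta)>0$,
\[
\|P^kf-\hat\pi(f)\|\le(1-c\gap(P))^k\|f-\hat\pi(f)\|,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:time}, it suffices to compare the forms for $T=\tau$ and $\vartheta=0$.

\noindent\textbf{Step 1}: The marginals of $\m$ are at most $\rho$, so $\cE_{\rm RJ}(\bar f)\lesssim\cD+\|G_0-\bar f\|^2+\|G_1-\bar f\|^2$. Now \eqref{eq:energy} and Lemma \ref{lem:trace} give $\cE_0(f)\lesssim\ve^2$.

\noindent\textbf{Step 2}: We have $\cE(f)\le4\|f-\bar f\|^2+2\cE(\bar f)$. Over a time $t\le\tau$, the increment of $\bar f$ consists of at most two flow increments and one collision increment. Given the collision times, each starts from $\rho\otimes\mathrm{Unif}\{\pm\}$. The flow increments have mean square $\lesssim\cE_{\rm HMC}(\bar f)$ by \eqref{eq:three}, and the collision increment has mean square $2\cE_{\rm RJ}(\bar f)$. Hence $\cE(f)\lesssim\cE_0(f)$.

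\noindent\textbf{Step 3}: The comparison of the gaps follows from $\Var f=\|f-\bar f\|^2+\Var\bar f$ and $\gap(P_0)\le2$. The last claim follows from self-adjointness and the bound on the spectrum in Lemma \ref{lem:time}.
\end{proof}

\section{DHMC for the Grand Canonical Ensemble}\label{sec:gc}

The lower bound of Theorem \ref{thm:general} does not improve as $M$ grows. We now find the true dependence on $M$ for repulsive gases.

\subsection{The setting}

Let $\Omega=(\R/L\mathbb Z)^d$ and $V=L^d$. A configuration $q$ is a finite subset of $\Omega$ with $N$ points, and $q\pm x$ denotes insertion or deletion of $x$. The target at activity $z>0$ is
\[
\pi(dq)\propto\frac{z^N}{N!}e^{-U(q)}dq,\qquad U(q)=\sum_{\{x,y\}\subset q}\phi(x-y).
\]
We consider two classes of potentials of range $a$.
\begin{itemize}
\item[(S)] $\phi$ is smooth, even, nonnegative, not identically zero, and vanishes for $|x|\ge a$.
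\item[(H)] $\phi=+\infty$ for $|x|<a$ and $\phi=0$ otherwise. Then $F_t$ is the hard sphere flow, which is defined almost everywhere \cite{Alex}.
\end{itemize}
In case (S) we assume $T\le T_*$ for an arbitrary fixed $T_*$. From now on, constants may depend on $d,\phi,z,\vartheta$, and on $T_*$ in case (S), but not on $L,T,\tau$. The side $L$ is larger than such a constant.

As in \cite[Section 5]{LLL}, a birth adds a particle at a uniform position $x$ with a Gaussian momentum $v$, and a death removes a uniformly chosen particle. Put
\[
U_x(q)=\sum_{y\in q}\phi(x-y),\quad \lambda_x=ze^{-U_x},\quad \ell_N=\log\frac{N+1}{zV},\quad W=U+\log\frac{N!}{(zV)^N}.
\]
The barrier is $\delta_x=U_x+\ell_N=W(q+x)-W(q)$, so \emph{collisions conserve $W+E$}. In terms of the energy $E'$ after the birth,
\begin{equation}\label{eq:m}
d\m=\frac{\lambda_x}{N+1}\,e^{-E'}\one_{\{E'\ge0,\ E'+\delta_x\ge0\}}\,\nu(d\zeta)\,dx\,\mathcal N(dv)\,dE',
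\end{equation}
where $\mathcal N$ is the standard Gaussian law. Integrating out $E'$ gives the weight $\min\{1/V,\lambda_x/(N+1)\}$. With $D_xF(q)=F(q+x)-F(q)$, we therefore have
\begin{equation}\label{eq:Estar}
\cE_*(F):=\E\int\frac{\lambda_x}{V+N}(D_xF)^2dx\lesssim\cE_{\rm RJ}(F).
\end{equation}

A \emph{field} is a function $w_x(q)$ of $(x,q)$ with values in a Hilbert space. A \emph{vector field} takes values in $\R^d$. We use repeatedly the Georgii--Nguyen--Zessin formula \cite{NZ}
\begin{equation}\label{eq:GNZ}
\E\sum_{x\in q}w_x(q-x)=\E\int\lambda_xw_x(q)\,dx ,
\end{equation}
which here is immediate from the definition of $\pi$. It also holds when the particles carry their Gaussian momenta. Let $\lambda_{xy}=\lambda_x(q)\lambda_y(q+x)=\lambda_{yx}$, and set
\begin{gather*}
\|w\|^2=\E\int\lambda_x|w_x|^2dx,\qquad \|Dw\|^2=\E\iint\lambda_{xy}|D_yw_x|^2dx\,dy,\\
\|\nabla w\|^2=\E\int\lambda_x\Big(|\nabla_xw_x|^2+\sum_{y\in q}|\nabla_yw_x|^2\Big)dx,\qquad
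\|w\|_1^2=\|w\|^2+\|Dw\|^2+\|\nabla w\|^2 .
\end{gather*}
A function $F$ gives the field $DF$ and the vector field $(\nabla F)_x=\nabla_x[F(q+x)]$. We put $\|F\|_1^2=\|F\|^2+\|DF\|^2+\|\nabla F\|^2$. By \eqref{eq:GNZ}, $\|\nabla F\|^2=\E\sum_{y\in q}|\nabla_yF|^2$, and the adjoints are
\[
D^*w=\sum_{x\in q}w_x(q-x)-\int\lambda_xw_x\,dx,\qquad
\nabla^*X=-\sum_{x\in q}\big(\lambda_x^{-1}\dv_x(\lambda_xX_x)\big)(q-x).
\]
Gradients occur only in case (S). The functions and fields to which we apply this calculus are bounded for each $N$, and Lipschitz when a gradient is taken, with bounds polynomial in $N$. Since $N$ has all moments, the integrals converge.

Let $\cC$ be the space of functions that are smooth and symmetric on each $\Omega^N$ and vanish for large $N$. For $u\in\cC$ and $\kappa\ge0$ put
\[
\cL_\kappa=D^*D+\kappa\nabla^*\nabla,\qquad [u]_\kappa^2=\|\cL_\kappa u\|^2+\la u,\cL_\kappa u\ra .
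\]
The operator $-\cL_0$ generates the Glauber dynamics. We let $\gamma$ be the largest number in $[0,1]$ such that $\gamma\Var u\le\|Du\|^2$ on $\cC$. Then
\begin{equation}\label{eq:var}
F=(1+\cL_\kappa)u\quad\Longrightarrow\quad \la F,\cL_\kappa u\ra=[u]_\kappa^2,\qquad \gamma\Var F\le2[u]_\kappa^2 .
\end{equation}
The criterion of \cite{KKO,Goebel}, whose short proof on the torus is included in Appendix \ref{app:calc}, reads
\begin{equation}\label{eq:zstar}
\gamma\ge1-\frac z{z_*},\qquad \frac1{z_*}=\sup_{k\in\R^d}\int(e^{-\phi(x)}-1)\cos(k\cdot x)\,dx\le C_\phi:=\int(1-e^{-\phi}).
\end{equation}

\begin{lemma}\label{lem:calc}
In both cases $\|D^*w\|\lesssim\|w\|+\|Dw\|$, the space $(1+\cL_0)\cC$ is dense in $L^2(\pi)$, and $\|Du\|+\|DDu\|\lesssim[u]_0$ on $\cC$. In case (S) the following also hold.
\begin{enumerate}[(a)]
\item For a vector field $X$, let $h_X=\sum_{x\in q}v_x\cdot X_x(q-x)$, where $v_x$ is the momentum of $x$. Then $\E[\cA h_X\mid q]=-\nabla^*X$ and $\|h_X\|+\|\cA h_X\|+\|\nabla^*X\|\lesssim\|X\|_1$.
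\item There is a constant $\kappa>0$ such that $(1+\cL_\kappa)\cC$ is dense in $L^2(\pi)$ and $\|Du\|_1+\|\nabla u\|_1\lesssim[u]_\kappa$ on $\cC$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:calc}. Next we single out the configurations with enough empty space and enough isolated particles. Define
\begin{gather*}
\iota_x(q)=\min\{1,(\operatorname{dist}(x,q)/a-2)_+\},\qquad A=\int\iota_x\,dx,\qquad I=\sum_{x\in q}\iota_x(q-x),\\
\Xi=\min\Big\{\frac IV-\frac{NA}{V^2},\ \frac AV,\ z-\frac{N+1}V\Big\}.
\end{gather*}
The particles that contribute to $I$ are $2a$-separated. Hence $A$ and $I$ change by $O(1)$ when a particle is added, and they are $O(1)$-Lipschitz in each particle. Since $\Xi_+=0$ for $N\ge zV$, the same holds for $\Xi_+$ with $O(1/V)$.

\begin{lemma}\label{lem:bad}
In both cases there is a constant $\theta>0$ such that the set $\cB=\{\Xi<5\theta\}$ satisfies
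\begin{equation}\label{eq:bad}
\|\sqrt{V+N}\,\one_\cB\, w\|\lesssim\|w\|+\|Dw\|
\end{equation}
for every function or field $w$. Moreover $\pi(\cB)\lesssim1/V$, $\Var N\gtrsim V$, $\Var W\gtrsim V$, and
\begin{equation}\label{eq:bad2}
\|\one_\cB F\|^2\lesssim\cE_*(F)+\|F\|^2/V .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:bad}. We take $L$ so large that adding a particle changes $\Xi_+$ by less than $\theta/2$. On $\{\Xi\ge\theta\}$ we have
\begin{equation}\label{eq:good}
\theta V\le I\le N\le zV,\qquad A\ge\theta V,\qquad -\ell_*\le\ell_N\le\log(1-\theta/z)<0,
\end{equation}
where $\ell_*=\log(z/\theta)$. A field is called \emph{good} if it vanishes whenever $\Xi(q)\le3\theta$. We fix the cutoff $\chi=\min\{1,(\Xi/\theta-3)_+\}$. For every field $w$, the field $\chi w$ is good and $\|\chi w\|_1\lesssim\|w\|_1$.

\subsection{Three estimates for long trajectories}

In this subsection we are in case (S), $1\le M\le V^2$, and $f\in L^2(\hat\pi)$ is arbitrary. The first estimate says that the current is small. The reason is that a deleted particle is more often isolated than a proposed new one, which forces frequent reversals of $\sigma$.

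\begin{lemma}\label{lem:current}
$\displaystyle\int\one_{\{\Xi(q)\ge2\theta\}}\,j^2\,d\m\lesssim\ve^2/M$.
\end{lemma}

\begin{proof}
Let $\tilde\chi=\min\{1,(\Xi/\theta-1)_+\}$, $\alpha=\tilde\chi J_1$ and $\beta=\tilde\chi J_0$. By \eqref{eq:energy}, Lemma \ref{lem:trace} and $M\le V^2$,
\[
\eta^2:=\int(\beta'-\alpha)^2d\m+\int(R_+\alpha^2+R_-\beta^2)\,d\rho\lesssim\cD+V^{-2}\|J_1\|^2\lesssim\ve^2/M .
\]
For a scalar field with $|k|\le1$, let $k_+=V^{-1}\int k_x\,dx$ and $k_-=N^{-1}\sum_{x\in q}k_x(q-x)$ be its means over a birth and a death proposal. Splitting the proposals into accepted and rejected ones gives
\[
\Big|\int(k_-\beta^2-k_+\alpha^2)\,d\rho\Big|\le\int|\beta'^2-\alpha^2|\,d\m+\eta^2\le\eta(\|\alpha\|+\|\beta\|)+\eta^2=:Q .
\]
The choice $k=1$ shows that $\|\alpha\|^2\le\|\beta\|^2+Q$. For $k_x=\iota_x-A/V$ we have $k_+=0$, while on the support of $\beta$,
\[
k_-=\frac IN-\frac AV+O(1/V)\ge\frac{\theta}{2z}.
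\]
Hence $\|\beta\|^2\lesssim Q$, and so $\|\alpha\|+\|\beta\|\lesssim\eta$. The second part of \eqref{eq:energy} completes the proof.
\end{proof}

\begin{lemma}\label{lem:vector}
Every good vector field $X$ satisfies $|\la\bar f,\nabla^*X\ra|\lesssim T^{-1}\sqrt{1+M/V}\,\ve\|X\|_1$.
\end{lemma}

\begin{proof}
Let $h=h_X$. By Lemma \ref{lem:calc}(a) and \eqref{eq:weak},
\[
|\la\bar f,\nabla^*X\ra|=|\la f,\cA h\ra|\le\ve\|\cA h\|+\frac\ve T\|h\|+\frac MT\Big|\int j\,(h'-h)\,d\m\Big| .
\]
When $(x,v)$ is inserted, $h'-h=v\cdot X_x(q)+\sum_{y\in q}v_y\cdot D_xX_y(q-y)$. This vanishes unless $\Xi(q)\ge2\theta$. By \eqref{eq:m}, \eqref{eq:good} and the independence of the momenta,
\[
\int(h'-h)^2d\m\lesssim V^{-1}(\|X\|^2+\|DX\|^2).
\]
We conclude by the Cauchy--Schwarz inequality and Lemma \ref{lem:current}.
\end{proof}

The third estimate is the one that overcomes the energy constraint. It is proved in Appendix \ref{app:flow}.

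\begin{lemma}\label{lem:flow}
For every good scalar field $w$ there is a good vector field $X$ such that
\[
\|X\|_1\lesssim\|w\|_1,\qquad |\la\bar f,D^*w-\nabla^*X\ra|\lesssim\sqrt{1+V/M}\,\ve\|w\|_1 .
\]
\end{lemma}

\subsection{The spectral gap}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $z>0$. There are constants $c,C,L_0>0$ such that the following holds for all $L\ge L_0$ and $m_n>0$, with $M=T/m_n$.
\begin{enumerate}[(i)]
\item In case (S), for all $0<T\le T_*$,
\[
c\gamma\Lambda\le\gap(P)\le C\Lambda,\qquad \Lambda=\min\Big\{\frac{M^2}V,\ \frac MV,\ \frac1V+\frac{T^2}{1+M/V}\Big\}.
\]
\item In case (H), for all $T>0$, the same bounds hold with $\Lambda=\min(1,M^2)/V$.
\end{enumerate}
In particular, $\gap(P)\asymp\Lambda$ in both cases if $z<z_*$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1}: In both cases, $\gap(P)\gtrsim\gamma\min(1,M^2)/V$.

Let $F=(1+\cL_0)u$ with $u\in\cC$. Since $N\le zV$ outside $\cB$, \eqref{eq:bad} and Lemma \ref{lem:calc} give $\|\sqrt{V+N}\,Du\|\lesssim\sqrt V[u]_0$. Hence
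\[
[u]_0^2=\la DF,Du\ra\lesssim\sqrt{V\cE_*(F)}\,[u]_0 .
\]
By \eqref{eq:Estar} and \eqref{eq:var}, $\gamma\Var F\lesssim V\cE_{\rm RJ}(F)$. This extends to $L^2(\pi)$ by density, and Theorem \ref{thm:general} gives the claim.

\medskip\noindent\textbf{Step 2}: The lower bound in (i).

If $M\le1$ or $M\ge V^2$, Step 1 suffices. Otherwise put
\[
K=\sqrt{1+V/M}+T^{-1}\sqrt{1+M/V}.
\]
Take $\kappa$ from Lemma \ref{lem:calc}(b), and write $[u]=[u]_\kappa$. By density we need only consider $f$ with $\bar f=(1+\cL_\kappa)u$ and $u\in\cC$. Decompose
\[
\cL_\kappa u=D^*(\chi Du)+\kappa\nabla^*(\chi\nabla u)+e,\qquad e=D^*((1-\chi)Du)+\kappa\nabla^*((1-\chi)\nabla u).
\]
By Lemmas \ref{lem:calc}, \ref{lem:vector} and \ref{lem:flow}, the pairing of $\bar f$ with the first two terms is $\lesssim K\ve[u]$.

The function $e$ vanishes outside $\cB$, and $\|e\|\lesssim[u]$. By \eqref{eq:bad},
\[
\la u,e\ra\le\|\one_\cB Du\|^2+\kappa\|\one_\cB\nabla u\|^2\lesssim[u]^2/V .
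\]
Next apply \eqref{eq:bad2} to $\cL_\kappa u=\bar f-u$. We have $\cE_*(\bar f)\lesssim\ve^2$ by \eqref{eq:Estar} and Theorem \ref{thm:general}, and $\cE_*(u)\le[u]^2/V$. Thus
\[
|\la\cL_\kappa u,e\ra|\le\|\one_\cB\cL_\kappa u\|\,\|e\|\lesssim(\ve+V^{-1/2}[u])[u].
\]
Altogether,
\[
[u]^2=\la\bar f,\cL_\kappa u\ra\lesssim K\ve[u]+V^{-1/2}[u]^2,
\]
so $[u]\lesssim K\ve$ for large $L$. By \eqref{eq:var} and Lemma \ref{lem:trace}, $\gamma\Var f\lesssim K^2\ve^2$. Since $T\le T_*$, this gives
\[
\gap(P)\gtrsim\gamma\min\Big\{\frac MV,\frac{T^2}{1+M/V}\Big\}.
\]
Adding the bound of Step 1 proves $\gap(P)\gtrsim\gamma\Lambda$.

\medskip\noindent\textbf{Step 3}: Two direct upper bounds.

The indicator moves by at most $M$ in an iteration, and $\Var n\ge\Var N\gtrsim V$. Hence $\gap(P)\lesssim M^2/V$.

In case (H), $W+E$ is constant along the whole trajectory. The increment of $W$ is then minus that of $E$, and has $L^2$ norm at most $2$. As $\Var W\gtrsim V$, we get $\gap(P)\lesssim1/V$. This completes (ii).

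In case (S), the time derivative of $W+E$ is $\psi=\cA U=h_{\nabla U}$. By \eqref{eq:GNZ}, the number of particles in a ball of radius $a$ has bounded second moment. Hence $\|\nabla U\|_1\lesssim\sqrt V$, and $\|\psi\|+\|\cA\psi\|\lesssim\sqrt V$ by Lemma \ref{lem:calc}(a). The increment of $W$ has $L^2$ norm at most $2+T\|\psi\|$, so $\gap(P)\lesssim1/V+T^2$.

It remains to prove the bound $M/V$ for $1\le M\le V$, and the bound $1/V+T^2V/M$ for $M\ge V$.

\medskip\noindent\textbf{Step 4}: The case $1\le M\le V$.

Take $f=h=N$ in \eqref{eq:weak}. This gives $\ve^2=M\int j\,d\m$. By \eqref{eq:energy} and Lemma \ref{lem:trace}, $\int j^2d\m\lesssim\ve^2$. We split the integral according to whether $q\in\cB$, and use Lemma \ref{lem:current}:
\[
\ve^2\lesssim M\ve\big(M^{-1/2}+\pi(\cB)^{1/2}\big)\lesssim\sqrt M\,\ve .
\]
Thus $\cE(N)\lesssim M$ and $\gap(P)\lesssim M/V$.

\medskip\noindent\textbf{Step 5}: The case $M\ge V$.

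Take $f=W-\E W$ and $h=f+E$. Then $h'=h$ holds $\m$-a.e., so \eqref{eq:weak} gives
\begin{equation}\label{eq:W}
\ve^2=T\la g,\psi\ra-\la f-g,E\ra\le T\la g,\psi\ra+\sqrt2\,\ve .
\end{equation}
By the second equation in \eqref{eq:ode} and $\|g\|\le\|f\|$,
\[
|\la g,\psi\ra-\la G_1,\psi\ra|\lesssim\sqrt V\,(\tau\|f\|+\ve/M).
\]
Since $\psi$ is odd in $p$, Lemma \ref{lem:trace} and \eqref{eq:bad} give
\[
|\la G_1,(1-\chi)\psi\ra|=|\la G_1-f,(1-\chi)\psi\ra|\lesssim\ve\|\one_\cB\nabla U\|\lesssim\ve .
\]

To bound $\la G_1,\chi\psi\ra$, start from $\omega$ distributed according to $\chi\rho$. Insert a particle with position density $\iota/A$ and Gaussian momentum, obtaining $\omega'$. Then delete one of the $N$ original particles $(x,v)$, chosen uniformly, obtaining $\omega''$. The energy $E$ becomes $E-\ell_N\ge0$ and then $E+U_x(q-x)\ge0$, so both moves are accepted. Call the resulting measure $\mathbb Q$.

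By \eqref{eq:good}, the law of $(\omega,\omega')$ is at most $\m/\theta$. So the law of $\omega'$ is at most $\rho/\theta$. Since $1/N\le2/(N+1)$, the law of $(\omega'',\omega')$ is at most $2\m/\theta$. Comparing both values of $G_1$ with $G_0(\omega')$, we get
\[
\int(G_1(\omega)-G_1(\omega''))^2d\mathbb Q\lesssim\cD\le\ve^2/M .
\]
The momentum $v$ is centered and independent of $(q,x,\omega'')$. Therefore
\[
|\la G_1,\chi\psi\ra|=\Big|\int N\,v\cdot\nabla_xU\,\big(G_1(\omega)-G_1(\omega'')\big)d\mathbb Q\Big|
\lesssim\sqrt V\,\|\nabla U\|\frac{\ve}{\sqrt M}\lesssim\frac{V\ve}{\sqrt M}.
\]
Inserting the three bounds in \eqref{eq:W} yields
\[
\ve^2\lesssim\ve\Big(1+\frac{TV}{\sqrt M}\Big)+\frac{T^2}{M}\sqrt V\,\|f\| .
\]
As $\|f\|^2\gtrsim V$, we conclude that $\gap(P)\lesssim\ve^2/\|f\|^2\lesssim1/V+T^2V/M$. This proves (i). The last assertion follows from \eqref{eq:zstar}.
\end{proof}

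\section{Discussion}\label{sec:disc}

We add some comments on the theorem. In (a)--(c) the potential is of class (S) and $z<z_*$.
\begin{enumerate}[(a)]
\item For $T\asymp1$ there are four regimes:
\[
\begin{array}{c|cccc}
 & M\le1 & 1\le M\le V & V\le M\le V^2 & M\ge V^2\\ \hline
\gap(P)\asymp & M^2/V & M/V & V/M & 1/V
\end{array}
\]
Too many collisions are harmful. By Step 5, they renew the momenta so quickly that the Hamiltonian motion can no longer relax $W$.

\item Step 1 and the test function $N$ give $\gap(P_{\rm RJ})\asymp1/V$. With $T$ and $m_n$ independent of $V$, DHMC has a gap of the same order. With $m_n\asymp1/V$ it gains a factor $V$ per iteration. There is no gain in order per attempted insertion or deletion, since $\gap(P)/M\lesssim1/V$.

\item The empty configuration has probability at least $e^{-zV}$. Started there with $n$ uniform on $[0,1]$, the chain is within $e^{zV/2}(1-c\Lambda)^k$ of $\hat\pi$ in total variation after $k$ iterations.

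\item Like \cite[Theorem 3.1]{LLL}, our results concern the ideal dynamics. We do not treat time discretization or random batches. The Lennard-Jones fluid is covered by Theorem \ref{thm:general} but not by Theorem \ref{thm:main}.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:calc}}\label{app:calc}

\noindent\textbf{Step 1}: The discrete identity. This step is known; see \cite{KL,BCDP,KKO}, and \cite{Jun} for the commutator form. It suffices to treat scalar fields. From the definitions,
\begin{multline}\label{eq:comm}
D_xD^*w=w_x+\sum_{y\in q}D_xw_y(q-y)-\int\lambda_y(q+x)D_xw_y\,dy\\
+\int\lambda_y(1-e^{-\phi(x-y)})w_y\,dy .
\end{multline}
Pair this with $w$, and apply \eqref{eq:GNZ} to the sum:
\begin{equation}\label{eq:boch}
\|D^*w\|^2=\|w\|^2+\E\iint\lambda_{xy}D_xw_y\,D_yw_x+\E\iint\lambda_x\lambda_y(1-e^{-\phi(x-y)})w_xw_y .
\end{equation}
The middle term is at most $\|Dw\|^2$, with equality if $w=Du$. The last is at most $zC_\phi\|w\|^2$ in absolute value. This proves the two inequalities claimed for both cases.

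\medskip\noindent\textbf{Step 2}: Density. Let $\kappa\ge0$, with $\kappa=0$ in case (H), and let $F$ be orthogonal to $(1+\cL_\kappa)\cC$. The operator $D^*D$ couples only neighbouring values of $N$, through bounded operators. So $F+\cL_\kappa F=0$ on each $\Omega^N$, and if $\kappa>0$ then $F\in H^2(\Omega^N)$ by elliptic regularity. Let $\varphi=\min\{1,(2-N/k)_+\}$. Test the equation with $\varphi^2F$, using
\[
D_xF\,D_x(\varphi^2F)=(D_x(\varphi F))^2-F(q)F(q+x)(D_x\varphi)^2 .
\]
Together with \eqref{eq:GNZ}, this gives $\|\varphi F\|^2\le k^{-2}(zV+2k)\|F\|^2$. Letting $k\to\infty$ shows that $F=0$.

In particular $\cL_0$ is essentially self-adjoint on $\cC$, and its kernel consists of the constants. By Fourier series on $\Omega$, the last term in \eqref{eq:boch} is at least $-z_*^{-1}\E\int\lambda_x^2w_x^2\,dx\ge-(z/z_*)\|w\|^2$. Hence $\|\cL_0u\|^2\ge(1-z/z_*)\la u,\cL_0u\ra$, and the spectral theorem gives \eqref{eq:zstar}.

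\medskip\noindent\textbf{Step 3}: Proof of (a). Identify $X$ with the vector field $(X_x(q-x))_{x\in q}$ on $\Omega^N$, and let $\partial X$ be its Jacobian. Then $\E|\partial X|^2=\|\nabla X\|^2$ in the Hilbert--Schmidt norm. Integration by parts, first for smooth $X$ and then by approximation, gives
\begin{equation}\label{eq:boch2}
\|\nabla^*X\|^2=\E\operatorname{tr}\big((\partial X)^2\big)+\E\,\nabla^2U(X,X).
\end{equation}
By two applications of \eqref{eq:GNZ},
\begin{equation}\label{eq:hess}
\E|\nabla^2U(X,X)|\lesssim\E\iint_{|x-y|\le a}\lambda_{xy}|X_x(q+y)|^2\lesssim\|X\|^2+\|DX\|^2 .
\end{equation}
Thus $\|\nabla^*X\|\lesssim\|X\|_1$. Also $\|h_X\|=\|X\|$. Finally, given $q$, the function $\cA h_X=p^T(\partial X)p-\nabla U\cdot X$ has mean $-\nabla^*X$ and variance at most $2|\partial X|^2$.

\medskip\noindent\textbf{Step 4}: Proof of (b). Let $w=Du$ and $X=\nabla u$. Then $\nabla_xw_x=X_x$ and $\nabla_xD_xw_y=D_yX_x$, so $\|\nabla w\|^2=\|X\|^2+\|DX\|^2$. Differentiate \eqref{eq:comm} in $x$, pair with $X$, and use \eqref{eq:GNZ}:
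\[
\la D^*w,\nabla^*X\ra=\|X\|^2+\|DX\|^2+\E\iint\lambda_{xy}\,X_x\cdot\nabla\phi(x-y)\,(w_y+D_xw_y).
\]
The last term is $\lesssim\|X\|(\|w\|+\|Dw\|)$ in absolute value. The matrix $\partial X$ is now symmetric. So \eqref{eq:boch}--\eqref{eq:hess} give, for $\kappa\le1$,
\[
\|\cL_\kappa u\|^2\ge\tfrac12\|Dw\|^2+(2\kappa-C\kappa^2)\|DX\|^2+\kappa^2\|\nabla X\|^2-C(\|w\|^2+\|X\|^2),
\]
with $C\ge1$ independent of $\kappa$. Take $\kappa=1/C$, and note that $\la u,\cL_\kappa u\ra=\|w\|^2+\kappa\|X\|^2$. \qed

\section{Proof of Lemma \ref{lem:bad}}\label{app:bad}

\noindent\textbf{Step 1}: Three test fields. Let $w^1=1$ and $w^2=\iota$. We have $\lambda_x=z$ wherever $\iota_x\ne0$. The particles contributing to $I$ have disjoint balls of radius $a$, and there are at least $I$ of them. Hence
\[
D^*w^1\ge N-zV+zC_\phi I,\qquad D^*w^2=I-zA .
\]
The third field is modelled on the Stein equation of the Poisson law. Let $n_y$ be the number of particles at distance less than $3a$ from $y$, and let $B$ be the volume of a ball of radius $3a$. Put
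\[
k_0=\lceil zB\rceil,\qquad \varphi(k)=(2zB+1)^{-\min(k,k_0)},\qquad w^3_x=\int_{|y-x|<3a}\varphi(n_y)\,dy .
\]
For $k\ge1$ we have $k\varphi(k-1)-zB\varphi(k)\ge c_0:=\varphi(k_0)/2$. Also $\iota_y=1$ whenever $n_y=0$. Therefore
\[
D^*w^3\ge\int\big(n_y\varphi(n_y-1)-zB\varphi(n_y)\big)dy\ge c_0V-(c_0+zB)A .
\]
Put $c_1=c_0/(2c_0+2zB)$ and $c_2=z^2C_\phi c_1/4>0$. Suppose that $|D^*w^i|\le\eta V$ for $i=1,2,3$, where $\eta$ is a sufficiently small constant. Then, in turn,
\[
A\ge c_1V,\qquad I\ge zA-\eta V\ge\frac{zc_1}2V,\qquad N\le(z-c_2)V,\qquad \frac IV-\frac{NA}{V^2}\ge\frac{c_1c_2}2 .
\]
For large $V$ this gives $\Xi\ge5\theta:=\min\{c_1,c_2/2,c_1c_2/2\}$. So on $\cB$, some $|D^*w^i|$ exceeds $\eta V$. Since also $D^*w^1\ge N-zV$,
\begin{equation}\label{eq:det}
(V+N)^2\one_\cB\lesssim\sum_{i=1}^3(D^*w^i)^2 .
\end{equation}

\noindent\textbf{Step 2}: Proof of \eqref{eq:bad}. Let $w=w^i$ and let $F$ be a function. Then
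\[
FD^*w=D^*(Fw)+\sum_{x\in q}(w_xD_xF)(q-x).
\]
The field $w$ is bounded, and $D_yw_x=0$ for $|x-y|>6a$. So Lemma \ref{lem:calc} gives $\|D^*(Fw)\|^2\lesssim V(\|F\|^2+\|DF\|^2)$. The square of the last sum is $\lesssim N\sum_{x\in q}(D_xF(q-x))^2$. By \eqref{eq:GNZ},
\[
\E\frac{(FD^*w)^2}{V+N}\lesssim\|F\|^2+\|DF\|^2 .
\]
With \eqref{eq:det}, this proves \eqref{eq:bad} for functions. For a general field $w$, apply it to $F=\sqrt{\lambda_x}\,w_x$ and integrate in $x$, using
\[
|D_yF|\le\sqrt{\lambda_x(q+y)}\,|D_yw_x|+\one_{\{|x-y|\le a\}}\sqrt{\lambda_x}\,|w_x| .
\]

\noindent\textbf{Step 3}: Consequences. Applying \eqref{eq:bad} to the function $1$ gives $\pi(\cB)\lesssim1/V$, and applying it to $F/\sqrt{V+N}$ gives \eqref{eq:bad2}. Finally let $w=\chi\iota$. Then $D^*w$ has mean zero and $\|D^*w\|^2\lesssim V$. By \eqref{eq:good}, and since $\chi=1$ outside $\cB$,
\[
\la N,D^*w\ra=z\E[\chi A]\gtrsim V,\qquad -\la W,D^*w\ra=-z\E[\chi A\ell_N]\gtrsim V .
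\]
The Cauchy--Schwarz inequality gives both variance bounds. The one for $N$ goes back to Ginibre \cite{Gin}. \qed

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

We use fields with values in $\mathsf H=L^2(\R,e^EdE)$. Replacing $k\in\mathsf H$ by $k(\cdot-t)$ multiplies its norm by $e^{t/2}$. If $k$ is supported in $[0,\infty)$, then $\bar k=\int k\,dE$ satisfies $|\bar k|\le|k|_{\mathsf H}$.

\medskip\noindent\textbf{Step 1}: An integration bound. Suppose that on $\{\Xi\ge\theta\}$ a field $\Theta$ satisfies
\begin{equation}\label{eq:Theta}
|\Theta_x|\lesssim\sqrt{\lambda_x},\qquad |D_y\Theta_x|,\ |\nabla_y\Theta_x|\lesssim\sqrt{\lambda_x}\,\big(\one_{\{|x-y|\le a\}}+V^{-1}\big),
\end{equation}
where $y\in\Omega$ for $D_y$ and $y\in q$ for $\nabla_y$. Let $w$ be good, let one of $\Theta,w$ be scalar, and put $O=\int\Theta_xw_x\,dx$. Then
\begin{equation}\label{eq:int}
\|O\|_1\lesssim\sqrt V\|w\|_1 .
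\end{equation}
Indeed, the product rule and the Cauchy--Schwarz inequality give
\[
|O|^2\lesssim V\!\int\lambda_x|w_x|^2dx,\qquad
|D_yO|^2\lesssim V\!\int\lambda_x(q+y)|D_yw_x|^2dx+\int\lambda_x|w_x|^2dx,
\]
and likewise $|\nabla_yO|^2\lesssim V\int\lambda_x|\nabla_yw_x|^2dx+\int\lambda_x|w_x|^2dx$. Integrate the second bound against $\lambda_y\,dy$, and sum the third over the $N\le zV$ particles.

\medskip\noindent\textbf{Step 2}: Balanced flows. Call a good $\mathsf H$-valued field $k$ a \emph{balanced flow} if $k_x(q,E)=0$ unless $E\ge0$ and $E+\delta_x\ge0$, and if
\begin{equation}\label{eq:bal}
O(q,E):=\int\lambda_xk_x(q,E)\,dx=\int\lambda_xk_x(q,E-\delta_x)\,dx .
\end{equation}
We claim that every balanced flow satisfies
\begin{equation}\label{eq:balest}
|\la\bar f,D^*\bar k\ra|\lesssim\sqrt{1+V/M}\,\ve\|k\|_1 .
\end{equation}
Consider $Q=\int(N+1)e^{E'}k_x(q,E')(G_0'-G_1)\,d\m$. By \eqref{eq:m}, \eqref{eq:good} and \eqref{eq:energy},
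\[
|Q|\lesssim\sqrt{V\cD}\,\|k\|\le\sqrt{V/M}\,\ve\|k\| .
\]
On the other hand, apply \eqref{eq:GNZ} to the term with $G_0'$, and \eqref{eq:bal} to the term with $G_1$. This gives
\[
Q=\la G_0,e^E(D^*k+O)\ra-\la G_1,e^EO\ra .
\]
Since $\bar f$ does not depend on $E$, it follows that
\[
\la\bar f,D^*\bar k\ra=Q+\la\bar f-G_0,e^ED^*k\ra+\la G_1-G_0,e^EO\ra .
\]
The middle term is $\lesssim\ve\|k\|_1$ by Lemmas \ref{lem:trace} and \ref{lem:calc}. For $h=e^EO$ we have $\|h\|=\|O\|$ and $\|\cA h\|=\|\nabla O\|$. By \eqref{eq:ends}, and by \eqref{eq:int} with $\Theta_x=\lambda_x$, the last term is $\lesssim\ve M^{-1}\sqrt V\|k\|_1$. This proves \eqref{eq:balest}.

\medskip\noindent\textbf{Step 3}: Construction. Let $Y=\nabla\phi/\int|\nabla\phi|^2$. For a function $\varphi$ of $E$, define the average of translates
\[
\mathsf T\varphi(E)=\int Y(x)\cdot\nabla\phi(x)\,\varphi(E+\phi(x))\,dx .
\]
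Integration by parts gives
\begin{equation}\label{eq:Y}
\int\dv Y\,dx=0,\qquad \int\dv Y(x)\,\varphi(E+\phi(x))\,dx=-\mathsf T\partial_E\varphi(E).
\end{equation}
Fix a smooth probability density $\varrho$ supported in $[E_0,E_0+1]$, where $E_0=2\ell_*+\|\phi\|_\infty$. Define
\[
k^1_x=w_x\,\mathsf T\varrho,\qquad S(q,E)=\int\lambda_xw_x\int_0^{\delta_x}\varrho(E-t)\,dt\,dx .
\]
For $k^1$, the first integral in \eqref{eq:bal} minus the second equals $\mathsf T\partial_ES$. We cancel this defect by births next to isolated particles. Set
\begin{align*}
k^2_x(q,E)&=\frac1{zI}\sum_{y\in q}\iota_y(q-y)\,(e^{\phi}\dv Y)(x-y)\,S(q,E+\phi(x-y)),\\
X_x(q)&=\frac1{zI}\sum_{y\in q}\iota_y(q-y)\,(e^{\phi}Y)(x-y)\,\bar S(q),
\end{align*}
both being zero when $\Xi\le3\theta$. If the term of $y$ is nonzero, then $y$ is the only particle within distance $a$ of $x$. In that case $\lambda_x=ze^{-\phi(x-y)}$ and $\delta_x=\phi(x-y)+\ell_N$. By \eqref{eq:Y}, the first integral in \eqref{eq:bal} for $k^2$ is $-\mathsf T\partial_ES$. The second is $S(q,E-\ell_N)\int\dv Y=0$. So $k=k^1+k^2$ satisfies \eqref{eq:bal}.

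Since $\delta_x\ge-\ell_*$, the function $S$ is supported in $E\ge E_0-\ell_*$. Hence $k$ is supported in $E\ge\ell_*$, and it is a balanced flow. Moreover $\bar k^1=w$ and $\lambda_x\bar k^2_x=\dv_x(\lambda_xX_x)$. Therefore
\begin{equation}\label{eq:divk}
D^*\bar k=D^*w-\nabla^*X .
\end{equation}

\noindent\textbf{Step 4}: Norms. Clearly $\|k^1\|_1\lesssim\|w\|_1$. Regard $\Theta_x=\lambda_x\int_0^{\delta_x}\varrho(\cdot-t)\,dt$ as an $\mathsf H$-valued function of $U_x\ge0$ and of the bounded variable $\ell_N$. This function and its first derivatives have norm $\lesssim e^{-U_x/2}$. An insertion at $y$ changes $\ell_N$ by $O(1/V)$ and increases $U_x$ by $\phi(x-y)$. So \eqref{eq:Theta} holds, and it also holds with $\varrho'$ in place of $\varrho$. By \eqref{eq:int},
\[
\|S\|_1+\|\partial_ES\|\lesssim\sqrt V\|w\|_1 .
\]

Let $\Psi$ be $k^2$ or $X$, and put $S_*=|S|_{\mathsf H}+|\partial_ES|_{\mathsf H}$. For each $x$, at most one term of $\Psi_x$ is nonzero. Its factor $\iota$ is a Lipschitz function of a nearest neighbour distance, and involves only particles within $4a$ of $x$. On $\{\Xi\ge\theta\}$ we have $1/I\lesssim1/V$, and the differences and one-particle gradients of $1/I$ are $O(V^{-2})$. Hence
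\[
|\Psi_x|+|\nabla_x\Psi_x|\lesssim\frac{S_*}V,\qquad
|D_y\Psi_x|\lesssim\frac{|D_yS|}{V}+\frac{S_*}V\big(\one_{\{|x-y|\le4a\}}+V^{-1}\big),
\]
and the second bound also holds with $\nabla_y$, $y\in q$, in place of $D_y$. Squaring and integrating, with $N\le zV$ and $\lambda_{xy}\le z\lambda_y$, we obtain
\[
\|\Psi\|_1^2\lesssim V^{-1}\big(\|S\|_1^2+\|\partial_ES\|^2\big)\lesssim\|w\|_1^2 .
\]
The lemma now follows from \eqref{eq:balest} and \eqref{eq:divk}. \qed

\end{document}
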